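# ON THE NUMBER OF DIRECTIONAL DERIVATIVES NEEDED TO RECOGNIZE A WEAK SHARP MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb R^n\to\mathbb R$ be constant on a closed set $S$. We ask how many lower directional derivatives of Studniarski–Ward type, each with base points in a prescribed subset of $S$, are needed to decide whether a given point of $S$ is a weak sharp local minimizer of order one. For maxima of finitely many strictly differentiable functions, the answer for the worst $S$ is exactly $2n-1$. For maxima of $C^1$ families over a compact index set, it lies between $n(n+1)/2$ and $2n^2$. The lower bounds apply to every criterion based on the values of these derivatives. For $n\ge2$ and orders $m>1$, there is a set $S$ for which all such derivatives together are insufficient, even for $C^1$ functions.

**Keywords and phrases:** weak sharp minimizer, maximum function, lower directional derivative, lower-$C^1$ function, antipodal covering.

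**2020 Mathematics Subject Classification:** 49J52; 49K35; 55M20.

## 1 Introduction

At a weak sharp minimum, the objective function grows at least like a power of the distance to a set of minimizers. Throughout, $S$ is a closed subset of $\mathbb R^n$ on which $f:\mathbb R^n\to[-\infty,+\infty]$ is finite and constant. We normalize so that the point under study is $0\in S$ and $f=0$ on $S$.

**Definition 1.** Let $m\ge1$. The origin is a *weak sharp local minimizer of order* $m$ for $f$ if, for some $\beta>0$,
$$f(x)\ge\beta\operatorname{dist}(x,S)^m\quad\text{for all $x$ near }0.$$
In this case we call $f$ *$m$-sharp*.

When $S=\{0\}$, one lower directional derivative decides whether $f$ is $m$-sharp [8]. For convex $f$ and $m=1$, Burke and Ferris [2] treated larger solution sets by using derivatives at all points of $S$. Studniarski and Ward [10] introduced a single derivative at the origin whose base points run over the boundary of $S$. Studniarski [9] observed that the resulting characterization does not cover some very simple maximum functions. For finite maxima he proved a characterization in which each unit normal direction has its own set of base points, and he showed that one natural simplification of it is false.

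Weak sharp minima of lower-$C^1$ functions were later characterized by Rahmo [6]. Li, Meng and Yang [4] expressed the error bound modulus of such functions through subgradients at points outside the solution set. For recent conditions of order two, see [5].

We determine how far the characterization in [9] can be simplified, measured by the number of sets of base points. In the worst case over $S\subset\mathbb R^n$, the situation is as follows.

- For finite maxima of strictly differentiable functions and $m=1$, exactly $2n-1$ sets are needed, with no restriction on the number of functions in the maximum.
- For maxima over a compact index set and $m=1$, at least $n(n+1)/2$ sets are needed and $2n^2$ suffice.
- For $n\ge2$, no family of sets suffices for $C^1$ functions when $m>1$, or for max–min combinations of polynomials when $m=1$.

We know of no earlier bounds on this number for non-isolated minimizers. The lower bounds concern derivatives based in $S$, so they do not restrict criteria such as that of [4].

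Section 2 makes the question precise. Section 3 treats finite maxima. Sections 4 and 5 give the upper and lower bounds for compact index sets, and Section 6 contains the impossibility result.

We write $B$ for the closed Euclidean unit ball and $P(S,x)$ for the set of points of $S$ nearest to $x$. The contingent cone and the Mordukhovich normal cone to $S$ at $s$ are $K(S,s)$ and $N(S,s)$. The one-sided directional derivative is $f'(s;y)$. A cone need not contain $0$. Convergence of sets is in the sense of Painlevé and Kuratowski. Every sequence of closed sets containing $0$ has a convergent subsequence [7, Theorem 4.18].

## 2 Derivatives with restricted base points

**Definition 2.** For $A\subset S$ and $y\in\mathbb R^n$, put
$$D^m_Af(y):=\liminf_{\substack{A\ni s\to0\\ (t,v)\to(0^+,y)}}\frac{f(s+tv)}{t^m}.$$
The choices $v=y$ and, if $0\in A$, $s=0$ are permitted. The value is $+\infty$ when $0\notin\operatorname{cl}A$. We call $A$ the *base set*.

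The base sets $\{0\}$ and $\operatorname{bd}S$ give the derivatives of [8] and [10], respectively. Suppose that $0\in\operatorname{bd}S$, that $K(S,0)\cap N(S,0)=\{0\}$, and that these two derivatives agree on $N(S,0)\setminus\{0\}$. Then $f$ is $m$-sharp exactly when they are positive there; see [10] or [9, Theorem 7]. The two derivatives already disagree for $\max\{x_1,|x_2|\}$ [9, Example 8]. Positivity of the first one alone is insufficient [9, Example 13]. This leads us to allow more base sets.

**Definition 3.** A *test of size* $r$ consists of sets $A_1,\dots,A_r\subset S$ and cones $C_1,\dots,C_r\subset\mathbb R^n$. A function $f$ *passes* the test at order $m$ if
$$D^m_{A_j}f(y)>0\quad\text{for all }y\in C_j\setminus\{0\},\ j=1,\dots,r.$$

Our upper bounds are given by tests chosen independently of $f$. Our lower bounds exclude more than tests. They exhibit a function which is $m$-sharp and one which is not, having identical derivatives on all of $\mathbb R^n$ for each of the chosen base sets.

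**Definition 4.** Let $\mathcal G(S)$ be the class of functions vanishing on $S$ that have the form
$$f(x)=\max\{f_i(x)\mid i\in I\},$$
where $I$ is a compact metric space and $f_i(x)$, $\nabla f_i(x)$ are continuous in $(x,i)\in\mathbb R^n\times I$. Let $\mathcal F(S)$ be the subclass with $I$ finite. We call the $f_i$ the *pieces* of $f$.

Strict differentiability at every point is the same as being $C^1$, so $\mathcal F(S)$ is the class studied in [9]. Locally, $\mathcal G(S)$ consists of the lower-$C^1$ functions vanishing on $S$ [7, Definition 10.29]. Its members are locally Lipschitz, so each satisfies
$$|f(x)|\le\kappa\operatorname{dist}(x,S)\quad\text{near }0 \tag{1}$$
for some $\kappa>0$. Given a representation of $f$ and a point $s\in S$, put
$$I(s):=\{i\in I\mid f_i(s)=0\},\qquad \ell_f(s,y):=\max_{i\in I(s)}\langle\nabla f_i(0),y\rangle .$$

**Lemma 5.** *Let $f\in\mathcal G(S)$, $A\subset S$ and $y\in\mathbb R^n$. Then $f'(s;y)-\ell_f(s,y)\to0$ as $s\to0$ in $S$, and*
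$$D^1_Af(y)=\liminf_{A\ni s\to0}\ell_f(s,y). \tag{2}$$

**Proof.** The convergence $\nabla f_i(x)\to\nabla f_i(0)$ as $x\to0$ is uniform in $i$. The first assertion therefore follows from Danskin's formula $f'(s;y)=\max_{i\in I(s)}\langle\nabla f_i(s),y\rangle$ [7, Theorem 10.31]. Taking $v=y$ and $t$ sufficiently small for each $s$ gives "$\le$" in (2).

By the mean value theorem,
$$f_i(x)-f_i(x')=\langle\nabla f_i(0),x-x'\rangle+o(\|x-x'\|)\quad\text{as }x,x'\to0, \tag{3}$$
uniformly in $i$. Applied to $i\in I(s)$, this gives $f(s+tv)/t\ge\ell_f(s,y)+o(1)$, which proves "$\ge$". ∎

## 3 Finite maxima

We first construct a test for every set on which some finite maximum is $1$-sharp. The test works for all functions and all orders. The weighted norm in the proof is a form of the lexicographic perturbation used in linear programming.

**Theorem 6.** *Assume that some $h\in\mathcal F(S)$ is $1$-sharp. Then there is a test of size $2n-1$ such that, for every $m\ge1$ and every $f:\mathbb R^n\to[-\infty,+\infty]$ vanishing on $S$, statements* (a) *and* (b) *are equivalent:*

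(a) *$f$ is $m$-sharp;*

(b) *$f$ passes the test at order $m$.*

**Proof.** *Step 1: the cones and base sets.* Let $h=\max_{i\in I}h_i$ and $b_i:=\nabla h_i(0)$. In this proof $I(s)$ refers to $h$. For $J\subset I$, put
$$L_J:=\{y\mid\langle b_i,y\rangle\le0,\ i\in J\},\qquad T_J:=\{y\mid\langle b_i,y\rangle=0,\ i\in J\}.$$
Starting with $W_1:=\mathbb R^n$, choose a unit vector $e_k\in W_k$ that is orthogonal to none of the nonzero subspaces $T_J\cap W_k$, and set $W_{k+1}:=W_k\cap e_k^\perp$. We use coordinates in the basis $e_1,\dots,e_n$. For $1\le k\le n$ and $\sigma=\pm1$, define
$$C_k^\sigma:=\{y\in W_k\mid\sigma y_k\ge0\},\qquad A_k^\sigma:=\{s\in S\mid L_{I(s)}\cap C_k^\sigma=\{0\}\}.$$
We claim that
$$L_J\cap C_k^\sigma\ne\{0\}\quad\Longrightarrow\quad\sigma z_k=1\text{ for some }z\in L_J\cap W_k. \tag{4}$$
Take $y\ne0$ in the intersection and let $J':=\{i\in J\mid\langle b_i,y\rangle=0\}$. The subspace $T_{J'}\cap W_k$ contains $y$. By the choice of $e_k$, it also contains a vector $u$ with $\sigma u_k=1$. For large $\lambda>0$, the vector $u+\lambda y$ lies in $L_J\cap W_k$, and a positive multiple of it serves as $z$.

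Fix one such $z$ for each triple $(J,k,\sigma)$ to which (4) applies. Let $M\ge1$ bound the $\ell_1$-norms of these finitely many vectors. Put $\varepsilon:=1/(2M)$ and $|y|_*:=\sum_l\varepsilon^l|y_l|$, so that $|y|_*\le\|y\|$.

*Step 2: reaching the points outside $S$.* Let $x\notin S$, and let $s$ be a point of $S$ nearest to $x$ in the norm $|\cdot|_*$. Then $s\to0$ as $x\to0$. Put $y:=x-s$, let $y_k$ be its first nonzero coordinate, and let $\sigma$ be the sign of $y_k$. Thus $y\in C_k^\sigma$. We show that $s\in A_k^\sigma$ if $x$ is close enough to $0$.

If $s\notin A_k^\sigma$, take the vector $z$ fixed for $(I(s),k,\sigma)$. For $0<t\le|y_k|$,
$$|x-(s+tz)|_*\le|y|_*-t\varepsilon^k+t\varepsilon^{k+1}M=|y|_*-t\varepsilon^k/2 .$$
Every point of $S$ has $|\cdot|_*$-distance at least $|y|_*$ from $x$. Hence $\operatorname{dist}(s+tz,S)\ge t\varepsilon^k/2$, and the sharpness of $h$ gives $h'(s;z)\ge\beta\varepsilon^n/2$. But $\ell_h(s,z)\le0$ and $z$ belongs to a fixed finite set. This contradicts Lemma 5 when $s$ is close to $0$.

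*Step 3: the equivalence for the $2n$ pairs $(A_k^\sigma,C_k^\sigma)$.*

(a) $\Longrightarrow$ (b). Fix $y\in C_k^\sigma\setminus\{0\}$. On $A_k^\sigma$, the function $\ell_h(\cdot,y)$ takes finitely many values, all positive. So $h$ passes at order one, by (2). By (a) and (1), $f\ge c\,h^m$ near $0$ for some $c>0$. Hence $f$ passes at order $m$.

(b) $\Longrightarrow$ (a). If (a) fails, there are $x^p\to0$ with $f(x^p)<\operatorname{dist}(x^p,S)^m/p$. These points lie outside $S$. By Step 2, along a subsequence we can write $x^p=s^p+t_pv^p$, where $k,\sigma$ are fixed, $A_k^\sigma\ni s^p\to0$, $t_p\to0^+$, and the unit vectors $v^p$ converge to some $y\in C_k^\sigma$. Since $\operatorname{dist}(x^p,S)\le t_p$, we get $D^m_{A_k^\sigma}f(y)\le0$.

*Step 4: saving one base set.* Suppose that $s^p\in A_1^\sigma\setminus\{0\}$ and $s^p\to0$. We may assume that $I(s^p)=J$ and $s^p/\|s^p\|\to e$. For $i\in J$, the equalities $h_i(s^p)=0$ give $h_i(0)=0$ and $\langle b_i,e\rangle=0$. Thus $\pm e\in L_J$. One of these vectors lies in the half-space $C_1^\sigma$, a contradiction.

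Hence, near $0$, the sets $A_1^{\pm}$ contain no point other than $0$. The two pairs with $k=1$ can therefore be replaced by the single pair $(\{0\},C)$, where $C$ is the union of $\{0\}$ and those $C_1^\sigma$ for which $0\in A_1^\sigma$. ∎

**Example 7.** Let $S=\{x\in\mathbb R^2\mid x_1\ge0,\ 0\le x_2\le x_1^2\}$. Take the origin with the cone $\{y_1\le0\}$, the lower edge of $S$ with the ray through $(0,-1)$, and the upper edge with the ray through $(0,1)$. The function $\max\{0,-x_1,-x_2,x_2-x_1^2\}$ passes this test at order one. Every point outside $S$ and near $0$ is reached from a base point near $0$ along the corresponding cone. As in Step 3, the test therefore characterizes $m$-sharpness.

The next theorem shows that no two base sets suffice in this example, and that $2n-1$ is optimal in every dimension.

**Theorem 8.** *For each $n\ge1$, there are a set $S\subset\mathbb R^n$ and a $1$-sharp function $h\in\mathcal F(S)$ with the following property. If $A_1,\dots,A_r\subset S$ and $r<2n-1$, then some $g\in\mathcal F(S)$ is not $1$-sharp and yet*
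$$D^1_{A_j}g=D^1_{A_j}h\quad\text{on }\mathbb R^n,\qquad j=1,\dots,r. \tag{5}$$
*Both functions are nonnegative, have zero set $S$, and are maxima of at most $2n+1$ polynomials.*

**Proof.** Define $\phi_2:=x_1^2$ and $\phi_{k+1}:=x_k(\phi_k-x_k)$ for $k\ge2$. The polynomial $\phi_k$ depends only on $x_1,\dots,x_{k-1}$, and it vanishes at $0$ together with its gradient. Put
$$u_k^-:=-x_k\quad(1\le k\le n),\qquad u_k^+:=x_k-\phi_k\quad(2\le k\le n).$$
Let $\Theta$ be the set of these $2n-1$ labels $(k,\sigma)$. Note that $\nabla u_k^\sigma(0)=\sigma e_k$. Define
$$h:=\max\{0,\ u_k^\sigma\mid(k,\sigma)\in\Theta\},\qquad S:=\{x\mid h(x)=0\}.$$

To see that $h$ is $1$-sharp, let $x\in B$. Put $s_1:=\max\{x_1,0\}$ and, successively, let $s_k$ be the point of $[0,\phi_k(s_1,\dots,s_{k-1})]$ nearest to $x_k$. These intervals are nonempty by the definition of $\phi_k$. Then $s\in S\cap B$, $|x_1-s_1|\le h(x)$, and
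$$|x_k-s_k|\le h(x)+|\phi_k(x)-\phi_k(s)|\quad(k\ge2).$$
Since $\phi_k$ is Lipschitz on $B$ and depends only on earlier coordinates, induction gives $\|x-s\|\le c\,h(x)$ for a constant $c$.

Say that $s\in S$ has *type* $(k,\sigma)$ if $u_k^\sigma(s)=0$ and $k$ is the least index for which such an equality holds. If none holds, the type is $\infty$. At a point of type $(k,\sigma)$ with $k\ge2$ we have $\phi_k(s)>0$, so $\sigma$ is unique. At every point of type $(k,\sigma)$ we have $\phi_l(s)=s_l=0$ for all $l>k$. Every neighborhood of $0$ contains points of each type. If $s$ has type $\tau$, then $\ell_h(s,\cdot)=\psi_\tau$, where
$$\psi_\infty:=0,\qquad\psi_{(k,\sigma)}(y):=\max\{\sigma y_k,\chi_k(y)\},\qquad\chi_k(y):=\max\{0,|y_{k+1}|,\dots,|y_n|\}.$$
Let $\Theta(A)$ be the set of types that occur in $A$ in every neighborhood of $0$. By (2),
$$D_A^1h=\min\{\psi_\tau\mid\tau\in\Theta(A)\}. \tag{6}$$

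For $\tau=(k,\sigma)\in\Theta$, form $g_\tau$ from $h$ by replacing the piece $u_k^\sigma$ with the two pieces $(u_k^\sigma)^3$ and $u_k^\sigma-\phi_k$. If $k=1$, use only the first of them. Since $\phi_k\ge0$ on $S$, the zero set of $g_\tau$ is still $S$. There are three cases for $s\in S$.

- If the type of $s$ has index less than $k$, then $u_k^\sigma-\phi_k$ is active at $s$. It has the same gradient at $0$ as the removed piece.
- If $s$ has type $\tau$, the only active new piece is the cube, whose gradient at $0$ vanishes.
- For every other type, the removed piece and the new pieces are all inactive.

Consequently, $D^1_Ag_\tau$ is given by (6) with $\psi_\tau$ replaced by $\chi_k$.

If $A$ is the set of points of type $\tau$, then $D_A^1g_\tau(\sigma e_k)=0$ and $D^1_Ah(\sigma e_k)=1$. So no inequality $g_\tau\ge c\,h$ with $c>0$ holds near $0$. By (1), $g_\tau$ is not $1$-sharp.

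Now suppose that $D_A^1g_\tau\ne D^1_Ah$ for some $A\subset S$. Then $\tau\in\Theta(A)$. The set $\Theta(A)$ contains neither $\infty$ nor a type of index greater than $k$, because the corresponding function $\psi$ is at most $\chi_k$. Nor does it contain $(k,-\sigma)$, because $\min\{\psi_{(k,+)},\psi_{(k,-)}\}=\chi_k$. Hence $A$ determines $\tau$.

Each base set thus distinguishes $h$ from at most one of the $2n-1$ functions $g_\tau$. If $r<2n-1$, one of them satisfies (5). ∎

**Corollary 9.** *The least $r$ such that every closed $S\subset\mathbb R^n$ containing $0$ has a test of size $r$ characterizing the $1$-sharp members of $\mathcal F(S)$ is $2n-1$.*

**Proof.** By Theorems 6 and 8, it remains only to give a test when no member of $\mathcal F(S)$ is $1$-sharp. Take the single pair $(\{0\},\mathbb R^n)$. By compactness of the unit sphere, a function passing it satisfies $f(x)\ge\beta\|x\|\ge\beta\operatorname{dist}(x,S)$ near $0$ for some $\beta>0$. So no member of $\mathcal F(S)$ passes, as required. ∎

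## 4 Compact index sets: a test of quadratic size

The basis in Theorem 6 was put in general position with respect to finitely many subspaces. For an infinite index set, we need cones that work for all subspaces at once. Covering the sphere by small caps would take exponentially many cones. The following construction uses $2n^2$.

**Lemma 10.** *There are $\theta>0$ and open cones $C_j,V_j\subset\mathbb R^n\setminus\{0\}$, $j=1,\dots,2n^2$, such that*

(i) *$\langle\nu,y\rangle\ge\theta\|\nu\|\,\|y\|$ for all $\nu\in V_j$, $y\in C_j$;*

(ii) *for each linear subspace $T$ and each $w\notin T$, there is $j$ with $C_j\cap(w+T)\ne\emptyset$ and $V_j\cap T^\perp\neq\emptyset$.*

**Proof.** Let $R:=50^n$. Index the cones by $j=(k,l,\sigma)$, where $1\le k,l\le n$ and $\sigma=\pm1$. For such $j$, take the weights
$$a=(R^{n+1},\dots,R^{n+1},R^l,1,\dots,1),\quad\text{with $R^l$ in position }k, \tag{7}$$
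and put
$$C_j:=\Big\{y\ \Big|\ \sigma y_k>0,\ a_ky_k^2>2\sum_{i\ne k}a_iy_i^2\Big\},\qquad V_j:=\{(a_1y_1,\dots,a_ny_n)\mid y\in C_j\}.$$
For $y,\tilde y\in C_j$, the Cauchy–Schwarz inequality gives $\sum a_iy_i\tilde y_i\ge a_ky_k\tilde y_k/2$. Since $|y_k|$ is comparable with $\|y\|$ on $C_j$, (i) follows.

To prove (ii), define for arbitrary positive weights
$$\Phi(a):=\min\Big\{\sum_i a_iy_i^2\ \Big|\ y\in w+T\Big\}>0 .$$
At the minimizer $y$, the vector $(a_iy_i)_i$ lies in $T^\perp$. It therefore suffices to find $k,l$ such that the minimizer for the weights (7) satisfies $a_ky_k^2>\frac23\Phi(a)$. Suppose there are none.

Fix $k$, and let $\varphi(t)$ be the value of $\Phi$ when $R^l$ in (7) is replaced by $t>0$. We first find the form of $\varphi$. If $y_k$ has a constant value $\eta_0$ on $w+T$, then $\varphi(t)=c+\eta_0^2t$ with $c\ge0$. Otherwise, the minimum of $\sum_{i\ne k}a_iy_i^2$ over $y\in w+T$ with $y_k=\eta$ is a nonnegative polynomial in $\eta$ of degree at most two. Write it as $c+b(\eta-\eta_0)^2$ with $b,c\ge0$. Then $\varphi(t)=c+\eta_0^2bt/(b+t)$. In both cases $\varphi$ is nondecreasing and
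$$\varphi(t)=\frac{\alpha_0+\alpha_1t}{1+\lambda t},\qquad\alpha_0,\alpha_1,\lambda\ge0 .$$
As $\varphi$ is a differentiable minimum of affine functions of $t$, we have $\varphi'(t)=y_k^2$ at the minimizer. Thus
$$\frac{ty_k^2}{\varphi(t)}=\frac{\alpha_1t}{\alpha_0+\alpha_1t}-\frac{\lambda t}{1+\lambda t}. \tag{8}$$

Cover $[1,R^{n+1}]$ by the following three subintervals, some of which may be empty.

- Where $\alpha_1t<6\alpha_0$, the function $\varphi$ grows by a factor of at most $7$.
- Where $6\lambda t>1$, the same holds, as one sees by writing $\varphi(t)=(\alpha_0/t+\alpha_1)/(1/t+\lambda)$.
- Where neither inequality holds, (8) is at least $6/7-1/7>2/3$. This interval therefore contains none of $R,\dots,R^n$, so its endpoints have ratio at most $R$. Since $\varphi(t)/t$ is nonincreasing, $\varphi$ grows there by a factor of at most $R$.

Hence $\varphi(R^{n+1})\le49R\,\varphi(1)$. Raising the weights from $1$ to $R^{n+1}$ in the order $k=1,\dots,n$, we obtain
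$$R^{n+1}\Phi(1,\dots,1)=\Phi(R^{n+1},\dots,R^{n+1})\le(49R)^n\,\Phi(1,\dots,1).$$
This says that $R\le49^n$, a contradiction. ∎

Fix these cones. For a nonempty closed set $Q$, put
$$A_j(Q):=\{q\in Q\mid q\in P(Q,q+\nu)\text{ for some }\nu\in V_j\}.$$
This construction commutes with translations and positive dilations. Moreover,
$$Q_p\to Q,\ q\in A_j(Q)\quad\Longrightarrow\quad q^p\to q\text{ for some }q^p\in A_j(Q_p)\ (p\text{ large}). \tag{9}$$
Indeed, $q$ is the unique point of $Q$ nearest to $q+\nu/2$. So any points $q^p\in P(Q_p,q+\nu/2)$ converge to $q$, and $q+\nu/2-q^p$ eventually lies in the open cone $V_j$.

**Lemma 11.** *Let $Q\subset Z$ be nonempty closed subsets of $\mathbb R^n$, with $Z$ convex. If*
$$(q+C_j)\cap Z=\emptyset\quad\text{for all $j$ and all }q\in A_j(Q), \tag{10}$$
*then $Q=Z$.*

**Proof.** Call $(Q,Z)$ *bad* if it satisfies the hypotheses and $Q\ne Z$.

Suppose that $(Q,Z)$ is bad, $z\in Z\setminus Q$ and $q\in P(Q,z)$. For a suitable sequence $t_p\to0^+$, the sets $(Q-q)/t_p$ converge to a set $Q'\ni0$, while $(Z-q)/t_p\to K(Z,q)$. By (9) and the openness of $C_j$, the limit pair satisfies (10). The vector $z-q$ lies in $K(Z,q)$, whereas $\langle z-q,\cdot\rangle\le0$ on $Q'$. So $(Q',K(Z,q))$ is bad too.

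If bad pairs exist, choose one for which the lineality space $T$ of $Z$ has the largest dimension. The preceding operation does not decrease this dimension. We may therefore assume that $Z$ is a cone and $0\in Q$. Then
$$P(Q,z)\subset T\quad\text{for all }z\in Z\setminus Q, \tag{11}$$
since for $q\notin T$ the cone $K(Z,q)$ contains the larger subspace $T+\mathbb Rq$.

*Case 1: $Z\ne T$.* The set $Z\setminus T$ is convex and dense in $Z$. Its subset $Q\setminus T$ is relatively closed. It is also relatively open, by (11), because points close to $q\in Q\setminus T$ have their nearest points of $Q$ outside $T$. As $Q\ne Z$, connectedness gives $Q\subset T$.

Take $w\in Z\setminus T$. Lemma 10 gives $y\in C_j\cap(w+T)$ and $\nu\in V_j\cap T^\perp$. Then $0\in P(Q,\nu)$ and $y\in Z$, contrary to (10).

*Case 2: $Z=T$.* Take $z\in Z\setminus Q$ and $q\in P(Q,z)$. Put $w:=z-q$ and $T_0:=T\cap w^\perp$. Lemma 10 gives $y\in C_j\cap(w+T_0)$ and $\nu\in V_j\cap T_0^\perp$. Since $\langle\nu,w\rangle=\langle\nu,y\rangle>0$, we may rescale $\nu$ so that its orthogonal projection onto $T$ is $w$. As $Q\subset T$, it follows that $q\in P(Q,q+\nu)$. But $q+y\in Z$, again contrary to (10). ∎

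**Theorem 12.** *For every closed set $S\ni0$ and every $f\in\mathcal G(S)$, statements* (a) *and* (b) *are equivalent:*

(a) *$f$ is $1$-sharp;*

(b) *$D^1_{A_j(S)}f(y)>0$ for all $y\in C_j$ and $j=1,\dots,2n^2$.*

**Proof.** (a) $\Longrightarrow$ (b). Let $y\in C_j$ and $s\in P(S,s+\nu)$ with $\nu\in V_j$. By Lemma 10(i),
$$\operatorname{dist}(s+ty,S)\ge\|\nu\|-\|\nu-ty\|\ge t\theta\|y\|+o(t)\quad(t\to0^+).$$
Hence $f'(s;y)\ge\beta\theta\|y\|$ for all $s\in A_j(S)$ near $0$. Lemma 5 gives (b).

(b) $\Longrightarrow$ (a). Suppose that (b) holds and that $f(x^p)<t_p/p$ for some $x^p\to0$, where $t_p:=\operatorname{dist}(x^p,S)$. Then $t_p>0$. Choose $s^p\in P(S,x^p)$ and put
$$Q_p:=\frac{S-s^p}{t_p},\qquad u^p:=\frac{x^p-s^p}{t_p},\qquad F_p(z):=\frac{f(s^p+t_pz)}{t_p}.$$
The functions $F_p$ vanish at $0$ and are uniformly Lipschitz on bounded sets. Along a subsequence, $Q_p\to Q$, $u^p\to u$, and $F_p\to F$ locally uniformly. By (3), for each $z$,
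$$F_p(z)=\max_{i\in I}\{f_i(s^p)/t_p+\langle\nabla f_i(0),z\rangle\}+o(1),$$
so $F$ is convex. The closed convex set $Z:=\{z\mid F(z)\le0\}$ contains $Q$ and $u$. Since $\operatorname{dist}(u,Q)=1$, we have $Q\ne Z$.

Let $q\in A_j(Q)$ and $y\in C_j$, and take $q^p$ as in (9). The points $s^p+t_pq^p$ belong to $A_j(S)$ and tend to $0$. Therefore
$$F(q+y)=\lim_{p\to\infty}\frac{f(s^p+t_pq^p+t_py)}{t_p}\ge D^1_{A_j(S)}f(y)>0 .$$
Thus (10) holds, which contradicts Lemma 11. ∎

## 5 Compact index sets: a quadratic lower bound

The lower bound rests on the following classical theorem.

**Theorem 13** (Ky Fan [3])**.** *Let finitely many closed sets $Y_j$ cover the $k$-dimensional unit sphere, and assume that no $Y_j$ contains an antipodal pair. Then there are indices $j_1<\dots<j_{k+2}$ and a point $w$ with $(-1)^{i-1}w\in Y_{j_i}$ for $i=1,\dots,k+2$.*

A *half-subspace* of $\mathbb R^d$ is a set $L=T-\mathbb R_+w$, where $T$ is a linear subspace and $w\in T^\perp$ is a unit vector. Its linear span is $L\cup(-L)$. We identify $L$ with the pair formed by $w$ and the orthogonal projection onto $T$. The half-subspaces then form a compact metric space $\mathcal H_d$, on which $L\cap B$ varies continuously in the Hausdorff distance.

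The summation over dimensions in the next lemma is analogous to the quadratic lower bound for triangulations of real projective space [1].

**Lemma 14.** *Let closed sets $X_1,\dots,X_q$ cover $\mathcal H_d$. Assume that no $X_j$ has members $L,L'$ with $-L\subset L'$. Then $q\ge d(d+3)/2$.*

**Proof.** We choose orthonormal vectors $w_1,\dots,w_d$ successively. Let $T_k$ be the span of $w_1,\dots,w_{k-1}$. The unit sphere of $T_k^\perp$ has dimension $d-k$. It is covered by the closed sets $\{w\mid T_k-\mathbb R_+w\in X_j\}$, none of which contains an antipodal pair. By Theorem 13, we can choose $w_k$ so that at least $d-k+2$ of the sets $X_j$ contain one of $T_k\pm\mathbb R_+w_k$.

For $k<k'$, both $T_k\pm\mathbb R_+w_k$ lie in $T_{k'}$. By the assumption, no $X_j$ is counted at two different steps. Hence $q\ge\sum_{k=1}^d(d-k+2)=d(d+3)/2$. ∎

**Theorem 15.** *For each $n\ge1$, there are a set $S\subset\mathbb R^n$ and a $1$-sharp function $h\in\mathcal G(S)$ with the following property. If $A_1,\dots,A_r\subset S$ and $r<n(n+1)/2$, then some $g\in\mathcal G(S)$ satisfies* (5) *and is not $1$-sharp. Both functions are nonnegative, have zero set $S$, and have $C^\infty$ pieces.*

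**Proof.** The case $n=1$ is contained in Theorem 8. Let $d:=n-1\ge1$. Write points as $x=(\xi,z)$ and directions as $y=(y_1,\zeta)$, with $z,\zeta\in\mathbb R^d$. The set $S$ will be a half-line with a sequence of thin bulges, whose cross-sections approximate every half-subspace.

*Step 1: the construction.* Choose a sequence $L_l=T_l-\mathbb R_+w_l$ such that every element of $\mathcal H_d$ is the limit of a subsequence. Put $E_l:=\operatorname{span}L_l$ and $U_l:=(4^{-l},2\cdot4^{-l})$. Take a $C^\infty$ function $\phi\ge0$ on $\mathbb R$ that is positive exactly on $\bigcup_lU_l$. All its derivatives vanish outside this union.

Given compact convex sets $Q_l$ with $0\in Q_l\subset B\subset\mathbb R^d$, put $Q(\xi):=\phi(\xi)Q_l$ for $\xi\in U_l$, and $Q(\xi):=\{0\}$ for all other $\xi$. Define
$$\rho(\xi,z):=\operatorname{dist}(z,Q(\xi))=\max_{u\in B}\Big\{\langle u,z\rangle-\max_{z'\in Q(\xi)}\langle u,z'\rangle\Big\}. \tag{12}$$
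On $U_l$, the inner maximum is $\phi(\xi)$ times a $1$-Lipschitz function of $u$ with values in $[0,1]$. Thus the pieces in (12) are $C^\infty$ in $x$, and they and their $x$-derivatives are continuous in $(x,u)$. The piece with index $u$ has value $0$ and gradient $(0,u)$ at the origin. At a point $s=(\xi,z)$ with $z\in Q(\xi)$, it is active exactly when $u$ is normal to $Q(\xi)$ at $z$. Hence
$$\ell_\rho(s,y)=\operatorname{dist}(\zeta,K_s),\qquad K_s:=K(Q(\xi),z). \tag{13}$$

Now take $Q_l:=L_l\cap B$, and define
$$h:=\max\{-\xi,\rho\},\qquad S:=\{x\mid h(x)=0\}=\{(\xi,z)\mid\xi\ge0,\ z\in Q(\xi)\}.$$
Then $\operatorname{dist}(x,S)\le2h(x)$, so $h$ is $1$-sharp. For $s\in S\setminus\{0\}$, we have $\ell_h(s,y)=\operatorname{dist}(\zeta,K_s)\le\|\zeta\|$. At the origin, $\ell_h(0,y)=\max\{-y_1,\|\zeta\|\}$.

Let $A_1,\dots,A_r$ be base sets for which no function $g$ as in the theorem exists. We must show that $r\ge n(n+1)/2$.

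*Step 2: one base set is spent on the origin.* The function $g_0:=\max\{-\xi^3,\rho\}$ has zero set $S$ and is not $1$-sharp. The functions $\ell_{g_0}$ and $\ell_h$ differ only at $s=0$, where both are at least $\|\zeta\|$. By (2), $D_A^1g_0=D_A^1h$ whenever $0$ is an accumulation point of $A$. So some $A_j$ does not accumulate at $0$.

Number the sets that do accumulate at $0$ as $A_1,\dots,A_q$, where $q\le r-1$. For $j\le q$, let $\Pi_j$ be the outer limit of the cones $K_s$ as $s\to0$ in $A_j\setminus\{0\}$. This is a closed cone, and (2) gives
$$D^1_{A_j}h(y)=\operatorname{dist}(\zeta,\Pi_j). \tag{14}$$

*Step 3: each bulge must be detected.* Put
$$M_l:=\{(\xi,z)\mid\xi\in U_l,\ z\in T_l,\ \|z\|<\phi(\xi)\},$$
so that $K_s=L_l$ for $s\in M_l$. For $j\le q$, define a continuous function on $\mathcal H_d$ by
$$\delta_j(L):=\max\{\operatorname{dist}(\zeta,\Pi_j)\mid\zeta\in B\cap\operatorname{span}L\}.$$
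Let $\gamma_l$ be the maximum of $\delta_j(L_l)$ over those $j\le q$ for which $A_j$ meets $M_l$, with $\gamma_l:=0$ if there are none. We claim that
$$\liminf_{l\to\infty}\gamma_l>0. \tag{15}$$

Otherwise, there is an infinite set $\Lambda$ of indices along which $\gamma_l\to0$ and $L_l$ converges to some $L$. Put $E:=\operatorname{span}L$. For $l\in\Lambda$, enlarge $Q_l$ to the convex set
$$\tilde Q_l:=\{z\in E_l\cap B\mid\langle w_l,z\rangle\le(1-\|z\|^2)/l\},$$
and put $\tilde Q_l:=Q_l$ for $l\notin\Lambda$. Let $\tilde\rho$ and $\tilde K_s$ be the corresponding objects in (12) and (13). Define
$$g:=\max\{-\xi,\ \tilde\rho,\ \rho^3\}.$$
Here $\rho^3$ is the maximum of the cubes of the pieces of $\rho$, and these cubes have zero gradient at the origin. Thus $g\in\mathcal G(S)$, its pieces are $C^\infty$, and its zero set is $S$. At $(\xi,tw_l)$ with $l\in\Lambda$, $\xi\in U_l$ and $t>0$ small, we have $h=t$ and $g=t^3$. By (1), $g$ is not $1$-sharp.

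We have $\ell_g(0,\cdot)=\ell_h(0,\cdot)$, and $\ell_g(s,y)=\operatorname{dist}(\zeta,\tilde K_s)\le\ell_h(s,y)$ for $s\in S\setminus\{0\}$. The cones $K_s$ and $\tilde K_s$ can differ only at points $s=(\xi,\phi(\xi)z)$ with $l\in\Lambda$, $\xi\in U_l$ and $z\in Q_l$. There are three cases.

- If $\langle w_l,z\rangle<0$, then $Q_l$ and $\tilde Q_l$ coincide near $z$, so $\tilde K_s=K_s$.
- If $z\in T_l$ and $\|z\|=1$, then $K_s=\{v\in E_l\mid\langle z,v\rangle\le0,\ \langle w_l,v\rangle\le0\}$. Every $v\in\tilde K_s$ lies in $E_l$ and satisfies $\langle z,v\rangle\le0$ and $\langle w_l,v\rangle\le2\|v\|/l$. Since $w_l\perp z$, subtracting a multiple of $w_l$ shows that $\operatorname{dist}(v,K_s)\le2\|v\|/l$. Taking for $v$ the projection of $\zeta$ onto $\tilde K_s$, we get $\ell_h(s,y)-\ell_g(s,y)\le2\|\zeta\|/l$.
- If $z\in T_l$ and $\|z\|<1$, that is, $s\in M_l$, then $\tilde K_s=E_l$.

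Put $M:=\bigcup_{l\in\Lambda}M_l$. It follows that $\ell_g(s,y)-\ell_h(s,y)\to0$ as $s\to0$ in $S\setminus M$, and that $\ell_g(s,y)\to\operatorname{dist}(\zeta,E)$ as $s\to0$ in $M$.

If $A_j$ meets $M_l$ for only finitely many $l\in\Lambda$, then (2) gives $D^1_{A_j}g=D^1_{A_j}h$. Otherwise $j\le q$, and $\gamma_l\to0$ along $\Lambda$ forces $\delta_j(L)=0$. Then $E\subset\Pi_j$, so $\operatorname{dist}(\zeta,E)\ge D^1_{A_j}h(y)$ by (14). The points of $M$ therefore do not lower the limit in (2), and again $D^1_{A_j}g=D^1_{A_j}h$. So $g$ satisfies (5). This contradiction proves (15).

*Step 4: counting.* For large $l$, choose an index $j(l)$ attaining the maximum that defines $\gamma_l$. Let $X_j$ be the set of limits of subsequences of $(L_l)$ along which $j(l)=j$. The sets $X_1,\dots,X_q$ are closed and cover $\mathcal H_d$.

Let $L\in X_j$. Since $A_j$ meets the corresponding sets $M_l$, on which $K_s=L_l$, we have $L\subset\Pi_j$. By (15), $\delta_j(L)>0$, and hence $-L\not\subset\Pi_j$. Thus no members $L,L'$ of $X_j$ satisfy $-L\subset L'$. Lemma 14 now gives
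$$r\ge q+1\ge\frac{d(d+3)}2+1=\frac{n(n+1)}2 .$$
∎

Theorems 12 and 15 determine the worst-case number of base sets for compact index sets to within a factor of four. We do not know its exact value. For $n\ge3$ it exceeds $2n-1$, so the finiteness of the index set in Theorem 6 is essential.

## 6 Higher orders and max–min functions

Theorem 6 covers all orders, but only on sets where some finite maximum is $1$-sharp. Without an assumption on $S$, no number of base sets is enough.

**Theorem 16.** *Let $n\ge2$, $m\ge1$ and $S:=\{x\in\mathbb R^n\mid|x_2|=x_1^2\}$. There are nonnegative functions $f,g$ with zero set $S$ such that $f$ is $m$-sharp, $g$ is not, and $D^m_Af=D^m_Ag$ for every $A\subset S$. For $m>1$, both functions are $C^1$. For $m=1$, both are obtained from finitely many polynomials by taking maxima and minima.*

**Proof.** Put $a:=x_2-x_1^2$, $b:=x_2+x_1^2$ and $U:=\{x\mid|x_2|<x_1^2\}$. Near $0$, the distance to $S$ is comparable with $\min\{|a|,|b|\}$.

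For $m=1$, take
$$f:=\max\{a,-b,\min\{-a,b\}\},\qquad g:=\max\{a,-b,\min\{-a^3,b^3\}\}.$$
For $m>1$, take $f:=|ab|^m/(a^2+b^2)^{m/2}$, with value $0$ where $a=b=0$. As a function of $(a,b)$, this is $C^1$ away from the origin and homogeneous of degree $m>1$, so it is $C^1$ everywhere. Its value and gradient vanish on $S$. Hence the function $g$ that equals $f^3$ on $U$ and $f$ elsewhere is also $C^1$.

In both cases $f$ is comparable with $\operatorname{dist}(\cdot,S)^m$ near $0$, while $g=f^3$ on $U$ and $g=f$ outside $U$. So $f$ is $m$-sharp and $g$ is not.

Fix $A\subset S$ and $y\in\mathbb R^n$. The two derivatives at $y$ agree unless there are sequences $A\ni s^p\to0$, $t_p\to0^+$ and $v^p\to y$ with $s^p+t_pv^p\in U$. Suppose that such sequences exist. We show that they can be altered to land in $S$.

If $y_2=0$, then a change of size $o(t_p)$ in the second coordinate moves $s^p+t_py$ into $S$. So $s^p+t_p\tilde v^p\in S$ for some $\tilde v^p\to y$.

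If $y_2\neq0$, then $ty\notin\operatorname{cl}U$ for each fixed small $t>0$. The same holds for $s^p+tv^p$ when $p$ is large. The ray from $s^p$ in the direction $v^p$ therefore crosses $\operatorname{bd}U\subset S$ at a parameter between $t_p$ and $t$. So $s^p+\tilde t_pv^p\in S$ for some $\tilde t_p\to0^+$.

Since $f$ and $g$ are nonnegative and vanish on $S$, in either case $D^m_Af(y)=D^m_Ag(y)=0$. ∎
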